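\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf The extension of the circular and Jacobi $\beta$-ensembles\\ into the complex plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the circular and Jacobi ensembles into the complex plane for every Dyson index $\beta>0$. The construction applies to every crystallographic root system and all real couplings for which the ensemble with real eigenvalues is normalizable. The joint density is a two-dimensional Coulomb gas weight times an explicit series over the affine Weyl group. We prove that it is positive, and that the symmetric Heckman--Opdam polynomials, which include the Jack and multivariate Jacobi polynomials, remain orthogonal with explicit norms. This gives the Segal--Bargmann theorem of Hall and Stenzel, for invariant functions, at all these couplings. At the couplings of a compact symmetric space we identify the density with the joint eigenvalue density of a matrix model. For the circular model we also compute the average of two characteristic polynomials at weak and strong non-Hermiticity.
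\end{abstract}

\section{Introduction}

Random Matrix Models (RMM) with real eigenvalues owe much of their success to the classical orthogonal polynomials. At Dyson index $\beta=2$ polynomials of one variable give all correlation functions. For general $\beta$ one uses symmetric polynomials of all $N$ eigenvalues instead. The circular ensembles lead to the Jack polynomials and the Jacobi ensembles to the multivariate Jacobi polynomials, from which the Laguerre and Hermite cases arise as limits. Both families are examples of the polynomials that Heckman and Opdam attached to a root system \cite{HS}.

Complex eigenvalues occur in open quantum systems and in QCD with a chemical potential. It is natural to ask if the classical structure survives when the eigenvalues leave the real axis. The Hermite polynomials are orthogonal in the plane \cite{EM,PdF}, which made it possible to follow the transition from Hermitian to Ginibre statistics at $\beta=2$ \cite{FKS}. For the chiral ensemble Akemann \cite{A} proposed a simple rule: evaluate the modulus of the real Jacobian at complex arguments, and confine the imaginary parts by a Gaussian. This gives the weight
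\be\label{ak}
|z|^{2\nu+1}\exp\Big[-\frac{N}{1-\tau^2}\big(|z|^2-\tau\re z^2\big)\Big].
\ee
The weight that makes the Laguerre polynomials orthogonal for all $\nu>-1$ turned out to contain one more factor \cite{Karp,Os,A05},
\be\label{bessel}
\sqrt{2u/\pi}\;e^{u}K_\nu(u),\qquad u=\frac{N|z|^2}{1-\tau^2},
\ee
which is identically one only for $\nu=\pm\frac12$. Later the Gegenbauer polynomials and some related Jacobi polynomials were shown to be orthogonal on an ellipse \cite{ANPV}.

Away from $\beta=2$ much less is known. Complex symmetric and complex self-dual matrices form universality classes of their own \cite{HKKU}, which also appear in QCD-like theories \cite{KW}. Their joint densities in the Gaussian case were found only recently by Xiao, Chen and Ryu \cite{XCR}. They are scattering states of the rational Calogero model and contain genuine many-body interactions. These authors suggested an analog for general $\beta$. A different extension to all $\beta$, by a perturbation of rank one, is due to Killip and Kozhan \cite{KK}.

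The same question has a history in harmonic analysis. Hall \cite{Hall} and Stenzel \cite{St} proved that the heat operator maps $L^2$ of a compact group or symmetric space unitarily onto a space of holomorphic functions with a positive weight. Such Segal--Bargmann transforms have been defined for arbitrary couplings in the rational \cite{BO}, the noncompact \cite{OS} and the compact \cite{RR} setting. In the compact setting the image is a Hilbert space of holomorphic functions, but to our knowledge no positive weight for its norm has been given for general root systems and couplings. In general there is no group from which a weight could be inherited.

We solve this problem for all crystallographic root systems and all couplings for which the real ensemble exists. Our starting point is to read the factor (\ref{bessel}), which is missing from Akemann's rule, as a sum over repeated reflections in a mirror at the origin. A trigonometric ensemble has infinitely many mirrors. We show that the rule becomes exact when we sum over all of them.

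Differential systems with values in the group algebra of a finite reflection group are a standard tool in Dunkl theory \cite{Op,RJ}, and our cancellation (\ref{cancel}) extends an identity of Dunkl \cite{Du}. Dunkl operators for affine mirrors appear in rank one in \cite{Ch}. Beyond these ideas we have to control an infinite group, and to prove that a series with alternating signs and complex terms is positive. We will show that it is even a Laplace transform of a probability measure in the coupling. This lets us prove orthogonality for small couplings, where the singularities are mild, and then continue to the full range.

The paper is organized as follows. In section \ref{model} we define the model and state the main results. Section \ref{heat} treats the convergence of the weight and its heat equation, and section \ref{pos} its positivity. Orthogonality and completeness are proved in section \ref{OP}. Section \ref{matrix} gives the matrix representation and section \ref{limits} an application at large $N$. We conclude in section \ref{con}.

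\section{The model}\label{model}

We first recall the ensembles with real eigenvalues. Let $R\subset\R^N$ be a crystallographic root system, not necessarily reduced or spanning, with positive roots $R_+$ and Weyl group $W$. Let $P\supset R$ be a lattice of rank $N$ with $P\cdot\al^\vee\subset\Z$ for all coroots $\al^\vee=2\al/|\al|^2$. We put
\[
\Lambda=\{\ell:\ P\cdot\ell\subset2\pi\Z\},\qquad T=\R^N/\Lambda,\qquad T_\C=\C^N/\Lambda .
\]
We write $z=x+iy$ and $z^*=x-iy$. The dot product is bilinear, $z^2=z\cdot z$, and $|z|$ is the Hermitian norm. The algebra of $W$-invariant trigonometric polynomials $\sum_{\mu\in P}c_\mu e^{i\mu\cdot z}$ is denoted by $\cP$. For real $W$-invariant couplings $k=(k_\al)$ let
\be
\delta(z)=\prod_{\al\in R_+}\Big(2\sin\frac{\al\cdot z}{2}\Big)^{k_\al},\qquad
\rho=\frac12\sum_{\al\in R_+}k_\al\al,\qquad
{\cal Z}=\int_Tdx\,|\delta(x)|^2 .
\ee
We call $k$ {\em admissible} if ${\cal Z}<\infty$. The admissible set is convex by H\"older's inequality. It contains all $k\ge0$ and a neighborhood of $0$.

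There are two main examples, both with $P=\Z^N$. The roots $e_i-e_j$ with $k=\beta/2$ give the circular ensemble with eigenvalues $e^{ix_j}$. The system $BC_N$, with couplings $\nu_1-\nu_2$, $\nu_2+\frac12$ and $\beta/2$ on $e_i$, $2e_i$ and $e_i\pm e_j$, gives the Jacobi ensemble
\[
\prod_j(1-u_j)^{\nu_1}(1+u_j)^{\nu_2}\prod_{i<j}|u_i-u_j|^\beta,\qquad u_j=\cos x_j .
\]
It is admissible for all $\beta>0$ and $\nu_1,\nu_2>-1$.

The hyperplanes $\al\cdot x=2\pi n$, $n\in\Z$, and their complexifications will be called {\em mirrors}. We write a mirror as $a(z)=0$, with $a$ a real affine function of unit gradient whose sign will not matter. Its coupling $k_a$ is the sum of the $k_\al$ over the positive roots that produce it. The reflections $\si_a$ in the mirrors generate the affine Weyl group $\cW\subset W\ltimes\Lambda$, with identity $e$.

We use the following known facts \cite[Part I]{HS} about the operator
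\be
L=\Delta+2B\cdot\nabla,\qquad B=\nabla\log\delta .
\ee
First, it is conjugate to the Calogero--Sutherland Hamiltonian. After expanding $1/\sin^2$ in partial fractions this reads
\be\label{conj}
\delta\,(L-|\rho|^2)\,\delta^{-1}=\Delta-\sum_a\frac{k_a(k_a-1)}{a(z)^2}.
\ee
Second, $L$ is triangular in the dominance order on the orbit sums $m_\la=\sum_{\mu\in W\la}e^{i\mu\cdot z}$, $\la$ dominant. Its diagonal entries are $-\epsilon_\la$, where $\epsilon_\la=\la\cdot(\la+2\rho)$. In particular $L$ preserves the finite dimensional spaces spanned by the $m_\la$ with $|\la|\le r$, and $e^{-tL}$ is defined on $\cP$.

Third, let $P_\la=m_\la+\sum_{\mu<\la}c_{\la\mu}m_\mu$ be orthogonal in $L^2(T,|\delta|^2)$ to all $m_\mu$ with $\mu<\la$. These are the Heckman--Opdam polynomials, and they satisfy
\be\label{HO}
LP_\la=-\epsilon_\la P_\la,\qquad \int_Tdx\,|\delta|^2P_\la P_\mu^*=h_\la\delta_{\la\mu}.
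\ee
This is usually stated for $k\ge0$. It extends to all admissible $k$, because the integrals involved are analytic in the interior of the admissible set and continuous along segments starting at $0$.

We now define the model with complex eigenvalues. For $g\in\cW$ and $z,v\in\C^N$ put
\be\label{psi}
\psi(g)=\tfrac14\big[(z-gv)^2-(z-v)^2\big].
\ee
Let $t>0$ be the non-Hermiticity parameter. For $z$ off the mirrors, with $v=z^*$ and $u_{n+1}=1/t$, we set
\be\label{phi}
\phi_t(z)=1+\sum_{n\ge1}(-1)^n\!\!\sum_{a_1,\ldots,a_n}\!\!k_{a_1}\cdots k_{a_n}
\int\limits_{u_1>\cdots>u_n>1/t}\ \prod_{j=1}^n\frac{du_j}{u_j}\,
e^{-(u_j-u_{j+1})\,\psi(\si_{a_j}\cdots\si_{a_1})}.
\ee
Our weight is
\be\label{weight}
w_t(z)=(\pi t)^{-N/2}\,e^{-t|\rho|^2}\;e^{-|y|^2/t}\,|\delta(z)|^2\;\phi_t(z).
\ee
It is invariant under $W\ltimes\Lambda$, since this group permutes the mirrors and preserves their couplings. Without the last factor it is what the rule of \cite{A} would give.

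\begin{theorem}\label{T1}
For all real $k$, all $t>0$ and all $z$ off the mirrors, the series (\ref{phi}) converges absolutely, is real, and satisfies
\be\label{lower}
\phi_t(z)\ \ge\ \exp\Big[-t\sum_a\frac{|k_a|}{|a(z)|^2}\Big]>0 .
\ee
The weight $w_t$ is integrable on $T_\C$ if and only if $k$ is admissible. In that case, for all $p,q\in\cP$,
\be\label{main}
\int_{T_\C}dx\,dy\ w_t(z)\,p(z)\,q(z)^*=\int_Tdx\ |\delta(x)|^2\,(e^{-tL}p)(x)\,q(x)^* .
\ee
In particular
\be\label{ortho}
\int_{T_\C}dx\,dy\ w_t(z)\,P_\la(z)P_\mu(z)^*=e^{t\epsilon_\la}\,h_\la\,\delta_{\la\mu}.
\ee
\end{theorem}

Thus $w_t/{\cal Z}$ is a probability density for $N$ complex eigenvalues, and the partition function does not depend on $t$.

\begin{theorem}\label{T2}
Let $k$ be admissible and $t>0$. The $P_\la$ form an orthogonal basis of the space ${\cal H}_t$ of $W$-invariant holomorphic functions on $T_\C$ that are square integrable against $w_t$. Hence $e^{tL/2}$, followed by analytic continuation, is a unitary map from $L^2(T,|\delta|^2)^W$ onto ${\cal H}_t$.
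\end{theorem}

\section{The heat equation for the weight}\label{heat}

We treat $z$ and $v$ as independent, and $\nabla$ and $\Delta$ act on $z$. By periodicity we keep their real parts in a fixed bounded set. The letters $c,C$ denote positive constants that may change from line to line. For $g\in\cW$ and functions $f$ on $\cW$ let
\[
\br g=1+|g0|,\qquad \|f\|=\sum_g\br g^{1/2}|f(g)|,\qquad d=d(v)=\min\big(1,\min_a|a(v)|\big).
\]

Two geometric estimates control the series. The first is
\be\label{count}
\#\{a:\ \br{\si_ah}\le r\}\le Cr\qquad\mbox{for all }h\in\cW,\ r\ge1 .
\ee
It holds because the points $\si_ah0$ form finitely many arithmetic progressions, whose number and steps do not depend on $h$.

For the second, note that $|v-gv|\ge|g0|-C$. Consider one of the finitely many $g\ne e$ with bounded $|g0|$. If it has no fixed point, then $|v-gv|\ge c$. Otherwise its fixed space lies in a mirror, because $\cW$ acts freely off the real mirrors, and then $|v-gv|\ge cd$. Now $\psi(g)$ is affine in $z$, with
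\[
\nabla\psi(g)=\tfrac12(v-gv),\qquad \re\psi(g)=\tfrac14|v-gv|^2\quad\mbox{at }z=v^* .
\]
So on $\Omega=\{|z-v^*|<c_0d\}$, with $c_0<\frac12$ small, we have $\re\psi(g)\ge\frac18|v-gv|^2$. This gives
\be\label{gap}
\re\psi(g)\ge cd^2\quad(g\ne e),\qquad\quad \re\psi(g)\ge c\br g^2\quad(\br g\ge C).
\ee

Write $(\si_af)(g)=f(\si_ag)$ and $Q=\sum_ak_a\si_a$, and let $\psi$ act by multiplication. For $\re s>0$ define functions on $\cW$ by $f_0=\mathbf 1_{\{e\}}$ and
\be\label{rec}
f_{n+1}(s)=-\int_0^\infty\frac{dr}{s+r}\ e^{-r\psi}\,Qf_n(s+r).
\ee
With $f=\sum_nf_n$ and $\Phi(s;z,v)=\sum_gf(s,g)$, the series (\ref{phi}) is $\phi_t(z)=\Phi(1/t;z,z^*)$.

\begin{lemma}\label{L1}
Fix $s_0>0$. For every $k$ there are $\eta>0$ and $C$ such that on $\Omega$
\be\label{bound}
\sum_{n\ge0}\|f_n(s)\|\le Cd^{-2\eta}\quad(\re s\ge s_0),\qquad
\sum_{n\ge1}\|f_n(s)\|\le\frac{C}{sd^2}\quad(s\ge C/d^2).
\ee
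The bounds hold with absolute values inside all sums and integrals. Any prescribed $\eta>0$ can be used if $k$ is small enough.
\end{lemma}

\begin{proof}
Since $|s+r|\ge\re s+r$, we may take $s$ real. By (\ref{count}) and (\ref{gap}), uniformly in $h$,
\[
\sum_{a:\ \si_ah\ne e}\br{\si_ah}^{1/2}\,|e^{-r\psi(\si_ah)}|\ \le\ \vartheta(r)\equiv C_1\big(e^{-crd^2}+r^{-3/4}e^{-cr}\big),
\]
where $c$ and $C_1$ do not depend on $k$. We have $\Theta\equiv\int_0^\infty\vartheta\le Cd^{-2}$. Put $\bar k=\max|k_a|$. Let $X_M$ and $Y_M$ be the contributions of $g=e$ and of $g\neq e$ to $\sum_{n\le M}\|f_n\|$, with absolute values taken inside. As $\psi(e)=0$,
\[
X_{M+1}(s)\le1+\bar k\int_s^\infty\frac{du}uY_M(u),\qquad
Y_{M+1}(s)\le\bar k\int_s^\infty\frac{du}u\,\vartheta(u-s)\,(X_M+Y_M)(u).
\]
For $s\ge S\equiv3(1+\bar k)^2\Theta$, induction gives $Y_M\le3\bar k\Theta/s\le1$ and $X_M\le1+3\bar k^2\Theta/s\le2$. For $s_0\le s\le S$ the range $u>S$ contributes at most $1$ to each inequality. Induction then gives $X_M+Y_M\le6(S/s)^\eta$, provided that
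\[
\bar k\int_1^\infty\frac{du}{u^{1+\eta}}\Big[1+C_1+C_1s_0^{-3/4}(u-1)^{-3/4}\Big]\le\frac12 .
\]
The integral is finite for every $\eta>0$ and tends to zero as $\eta\to\infty$.
\end{proof}

As $f_n$ is homogeneous of degree $n$ in $k$, the lemma applied to $2k$ shows that the sum over $n$ converges geometrically. The weight $\br g^{1/2}$ makes the sum over $g$ converge locally uniformly. Hence $f_n$, $f$ and $\Phi$ are holomorphic in $(s,z,v)$. By Cauchy's estimate the derivatives of $f_n$ and $f$ are locally bounded in norm. Differentiating (\ref{rec}) we obtain, with $f_{-1}=0$,
\be\label{radial}
s(\partial_s-\psi)f_n=Qf_{n-1},\qquad s(\partial_s-\psi)f=Qf .
\ee

As an illustration, keep only one mirror $z=0$ in one dimension, with $k=\nu+\frac12$. Then (\ref{radial}) is the pair of first order equations that connects $K_\nu$ and $K_{\nu+1}$. Its solution with $f\to f_0$ at infinity gives for $\phi_t$ exactly the factor (\ref{bessel}), with $u=|z|^2/2t$.

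\begin{lemma}\label{L2}
On $\Omega$ and for $s>0$,
\be\label{PDE}
s^2\partial_s\Phi=\Delta\Phi+s(z-v)\cdot\nabla\Phi-\sum_a\frac{k_a(k_a-1)}{a(z)^2}\,\Phi .
\ee
\end{lemma}

\begin{proof}
{\em Step 1: two cancellations.} Put $\om_a=\nabla a/a(z)$ and $E_h=\{(a,b):\si_b\si_a=h\}$. We claim that for $h\ne e$
\be\label{cancel}
\sum_{E_h}k_ak_b\,(\om_b-\om_a)=0,\qquad\sum_{E_h}k_ak_b\ \om_a\cdot\om_b=0,
\ee
and that, with constants depending on $z$,
\be\label{abs}
\sum_{E_h}|\om_b-\om_a|\le C\log(1+\br h),\qquad\sum_{E_h}|\om_a||\om_b|\le\sum_a|\om_a|^2<\infty .
\ee
The second bound is the Cauchy--Schwarz inequality, since $a$ and $b$ determine each other. If $h$ is a rotation, $E_h$ has at most $|R_+|$ elements and the first bound is clear. If $h$ is a translation, then $b=a+\ell$ for a constant $\ell$ with $|\ell|\le\br h$, and $\sum_a|a^{-1}-(a+\ell)^{-1}|\le C\log(2+|\ell|)$.

The map $(a,b)\mapsto(b,\si_ba)$ permutes $E_h$ and preserves $k_ak_b$. Its orbits are sequences $(a_j,a_{j+1})$ of equally spaced mirrors. They are periodic for a rotation, and go to infinity in both directions for a translation. Along each orbit the first sum in (\ref{cancel}) telescopes to zero. So does the second. For a translation its terms are $\ell^{-1}(a_j^{-1}-a_{j+1}^{-1})$. For a rotation it is a rational function, so we may take $z$ real and write $a_j=r\sin(\varphi-j\theta)$ in polar coordinates. Then
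\[
\om_{a_j}\cdot\om_{a_{j+1}}=\frac{\cot\theta}{r^2}\Big[\cot\big(\varphi-(j+1)\theta\big)-\cot(\varphi-j\theta)\Big].
\]

{\em Step 2: a first order system.} All identities from now on are evaluated at a fixed $g\in\cW$. Let $A=\sum_ak_a\om_a\si_a$ and $\nabla^\psi=\nabla-s\nabla\psi$. We show by induction that
\be\label{first}
\nabla^\psi f_n=Af_{n-1}.
\ee
For $n=0$ both sides vanish. From (\ref{psi}) the function $\chi_a=\psi-\si_a\psi$ equals $-a(z)a(gv)$, so that $\nabla\chi_a=\om_a\chi_a$. Therefore (\ref{first}) and (\ref{radial}) imply
\begin{align*}
\nabla^\psi\si_af_n&=\si_aAf_{n-1}-s\,\om_a\chi_a\,\si_af_n,\\
s(\partial_s-\psi)\si_af_n&=\si_aQf_{n-1}-s\,\chi_a\,\si_af_n .
\end{align*}
We eliminate $\chi_a$, multiply by $k_a$ and sum:
\[
\nabla^\psi Qf_n=s(\partial_s-\psi)Af_n+\sum_{a,b}k_ak_b(\om_b-\om_a)\,f_{n-1}(\si_b\si_ag).
\]
The terms with $a=b$ are zero. The rest of the double sum converges absolutely by (\ref{abs}) and $\|f_{n-1}\|<\infty$, and it vanishes by (\ref{cancel}). The operator $\nabla^\psi=e^{s\psi}\nabla e^{-s\psi}$ commutes with the integration in (\ref{rec}), so
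\[
\nabla^\psi f_{n+1}(s)=-\int_s^\infty du\ \partial_u\big[e^{-(u-s)\psi}Af_n(u)\big]=Af_n(s).
\]
The boundary term at infinity vanishes by (\ref{gap}) if $g\ne e$. If $g=e$ it involves only values of $f_n$ away from $e$, which are $O(1/u)$. This proves (\ref{first}), and hence $\nabla f=s(\nabla\psi)f+Af$.

{\em Step 3: the second order equation.} We take the divergence of this system and insert the system once more. Using $\Delta\psi=0$, $\nabla\cdot\om_a=-a(z)^{-2}$ and $\nabla a\cdot(\nabla\psi+\si_a\nabla\psi)=a(v)$, we find
\[
\Delta f=s^2(\nabla\psi)^2f+s\sum_ak_a\frac{a(v)}{a(z)}\si_af-\sum_a\frac{k_a}{a(z)^2}\si_af+\sum_{a,b}k_ak_b\,\om_a\cdot\om_b\,f(\si_b\si_ag).
\]
All sums converge absolutely, and by (\ref{cancel}) only $a=b$ survives in the last one. The system also gives
\[
s(z-v)\cdot\nabla f=s^2\,(z-v)\cdot(\nabla\psi)f+sQf-s\sum_ak_a\frac{a(v)}{a(z)}\si_af .
\]
We add these equations and use $(\nabla\psi)^2+(z-v)\cdot\nabla\psi=\psi$ and (\ref{radial}). The result is
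\[
\Delta f+s(z-v)\cdot\nabla f=s^2\partial_sf+\sum_a\frac{k_a(k_a-\si_a)}{a(z)^2}f .
\]
Every term in this equation is absolutely summable over $g$, and the sum is (\ref{PDE}).
\end{proof}

Lemma \ref{L2} says that $s^2\partial_s$ acts on $s^{N/2}e^{s(z-v)^2/4}\Phi$ as the operator (\ref{conj}). On $v=z^*$ the symbol $\nabla$ becomes the holomorphic derivative $\partial/\partial z$. With $L=\delta^{-2}\nabla\cdot\delta^2\nabla$ and $s=1/t$ we arrive at
\be\label{cont}
-\partial_tw_t=\nabla\cdot J_t,\qquad J_t=\nabla w_t-2Bw_t,
\ee
valid off the mirrors.

\section{The positivity of the weight}\label{pos}

Let ${\cal M}$ be the class of functions $\kappa\mapsto\int e^{\kappa\xi}d\pi(\xi)$ that are finite on $\R$, where $\pi$ is a probability measure on $\R$. By the continuity theorem for moment generating functions \cite{Cu}, a finite pointwise limit of functions in ${\cal M}$ lies in ${\cal M}$, and the measures converge weakly.

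\begin{lemma}\label{L3}
Fix $k$, $t$ and $z$ off the mirrors. Then $\phi_t(z)$, evaluated at the couplings $\kappa k$, belongs to ${\cal M}$ as a function of $\kappa$.
\end{lemma}

\begin{proof}
The operator $Q$ is formally central, but it is unbounded. We therefore work on finite quotients of $\cW$ and pass to the limit.

{\em Step 1: the quotients.} The function $\phi_t$ depends only on the mirrors, their couplings and the component of $z$ in the span of $R$. So we may assume that $R$ spans and that $\Lambda$ is $2\pi$ times the coroot lattice. Then $\cW=W\ltimes\Lambda$. For even $m$ let $G_m=\cW/m\Lambda$. Two reflections with the same image in $G_m$ have mirrors that differ by a translation in $\frac m2\Lambda\subset\Lambda$, so their couplings agree. Let $Q_m=\sum k_a\si_a$, summed over the distinct images. It is a central self-adjoint element of the group algebra of $G_m$.

Choose finitely many numbers $c_\mu>0$, $\mu\in P$, invariant under $W$ and under $\mu\to-\mu$, such that these $\mu$ generate $P$ and
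\[
\sum_\mu c_\mu(\mu\cdot x)^2=x^2 .
\]
This is possible because the convex cone spanned by the forms $(\mu\cdot x)^2$ is dense in the positive semidefinite forms, and so contains all positive definite ones. One applies this to $x^2$ minus a small multiple of the sum over a basis of $P$, and then averages. Define
\[
\psi_m(g)=\frac{m^2}2\sum_\mu c_\mu\Big[e^{i\mu\cdot(z-z^*)/m}-e^{i\mu\cdot(z-gz^*)/m}\Big].
\]
Then $\psi_m(g)\to\psi(g)$ for each $g\in\cW$. The vector $V(z)=\big(m\sqrt{c_\mu/2}\,e^{i\mu\cdot z/m}\big)_\mu$ satisfies $V(gz)=U_gV(z)$, where $U$ is a unitary representation of $G_m$ by permutations and phases. We have
\[
\psi_m(g)=(V,V)-(V,U_gV).
\]
By the Schur product theorem, $e^{-r\psi_m}$ is a positive definite function on $G_m$ for every $r\ge0$.

{\em Step 2: convergence.} Define $f^{(m)}_n$ and $\phi^{(m)}_t$ by (\ref{rec}) with $Q_m$ and $\psi_m$, and put $\br g_m=1+\dist(g0,m\Lambda)$. For the reflections $\si$ of a given direction, the points $\si h0$ run without repetition through a coset of the subgroup of $\Lambda/m\Lambda$ generated by a primitive vector. Completing this vector to a basis of $\Lambda$ shows that (\ref{count}) holds uniformly in $m$. It also shows that, for fixed $r$ and large $m$, the set $\br g\le r$ maps bijectively onto the set $\br g_m\le r$, with reflections corresponding to images of reflections.

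Since the $\mu$ generate $P$, for fixed $z$ we have
\[
\re\psi_m(g)=\tfrac12|V-U_gV|^2\ge c\,m^2\sum_\mu c_\mu\big|e^{i\mu\cdot(x-gx)/m}-1\big|^2\ge c\,\dist(x-gx,m\Lambda)^2 .
\]
Together with $\psi_m\to\psi$ this gives (\ref{gap}) uniformly for large $m$. So Lemma \ref{L1} holds uniformly in $m$. In particular the elements with $\br g_m>r$ contribute only $O(r^{-1/2})$ to $\sum_g|f^{(m)}_n(s,g)|$. Induction on $n$ and dominated convergence in (\ref{rec}) now give $f_n^{(m)}(s,g)\to f_n(s,g)$. Hence $\phi^{(m)}_t\to\phi_t$ for every $\kappa$.

{\em Step 3: positivity on $G_m$.} Restrict all integration variables $u_j$ in the series to $u_j<u_0$. The truncated series converges to $f^{(m)}$ as $u_0\to\infty$. It solves the finite linear system
\[
\partial_sf=\big(\psi_m+\kappa Q_m/s\big)f,\qquad f(u_0)=\mathbf 1_{\{e\}} .
\]
By the Lie product formula its value at $s=1/t<u_0$ is a limit of alternating products of operators $e^{-r\psi_m}$ and $e^{-r'\kappa Q_m}$, with $r,r'>0$, applied to $\mathbf 1_{\{e\}}$.

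Consider the cone of finite sums $\sum_je^{\kappa\xi_j}F_j(g)$, with $\xi_j$ real and $F_j$ positive definite on $G_m$. It contains $\mathbf 1_{\{e\}}$. Multiplication by $e^{-r\psi_m}$ preserves it, by the Schur product theorem. Recall that $F$ is positive definite exactly when $\sum_gF(g)\varrho(g)\ge0$ for every irreducible unitary representation $\varrho$. So the isotypic components of such an $F$ are positive definite. On each of them $Q_m$ acts as a real number. Therefore $e^{-r'\kappa Q_m}$ preserves the cone as well.

Finally, the trivial representation gives $\sum_gF_j(g)\ge0$. The sum over $g$ of each product is thus a nonnegative combination of exponentials in $\kappa$, and it equals $1$ at $\kappa=0$. It lies in ${\cal M}$, and so do the successive limits.
\end{proof}

Since $\psi(\si_a)=|a(z)|^2$, the term $n=1$ of (\ref{phi}) shows that the measure in Lemma \ref{L3} has mean
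\[
-\sum_ak_a\int_0^\infty\frac{dr}{1/t+r}\,e^{-r|a(z)|^2}\ \ge\ -t\sum_a\frac{|k_a|}{|a(z)|^2}.
\]
Jensen's inequality now gives (\ref{lower}).

\section{The solution from orthogonal polynomials}\label{OP}

\begin{proof}[Proof of Theorem \ref{T1}]
Convergence and positivity have been shown. We first prove (\ref{main}) for $0<t\le t_0$ and for $k$ in a neighborhood of $0$ that depends on $t_0$. Throughout, $v=z^*$.

{\em Step 1: bounds at small coupling.} By Lemma \ref{L1} and Cauchy's estimate on a ball of radius of order $d$, for small $k$ and $s\ge1/t_0$,
\be\label{small}
\|f\|\le Cd^{-1/8},\qquad\|\nabla f\|\le Cd^{-9/8},\qquad|\delta|^2\le Ce^{C|y|}d^{-1/8}.
\ee
The bound on $\nabla f$ alone is too weak, but there is a cancellation in $J_t$. Let $A_0$ and $B_0$ be the sums of $k_a\om_a\si_a$ and of $k_a\om_a$ over the mirrors with $|a(z)|\le1$. Their number is bounded, $|B-B_0|\le C$, and
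\[
\nabla\Phi-B_0\Phi=\sum_g(\nabla f-A_0f)(g).
\]
The terms with $\br g>1/d$ contribute at most $d^{1/2}(\|\nabla f\|+\|A_0f\|)\le Cd^{-5/8}$. For the other terms we use
\[
\nabla f-A_0f=s(\nabla\psi)f+(A-A_0)f .
\]
As $|\nabla\psi(g)|\le C(1+|y|)\br g$, the first part contributes at most $Cs(1+|y|)d^{-1/2}\|f\|$. In the second part each value $f(h)$ occurs for at most $C/d$ mirrors, by (\ref{count}). Since $\sum_{|a(z)|>1}|\om_a|^2\le C$, the Cauchy--Schwarz inequality bounds this part by $Cd^{-1/2}\|f\|$. Now
\[
J_t=(\pi t)^{-N/2}e^{-t|\rho|^2-|y|^2/t}\,|\delta|^2\,\big(isy\,\Phi+\nabla\Phi-B\Phi\big).
\]
So for $t$ in a compact subset of $(0,t_0]$,
\be\label{wJ}
|w_t|\le Cd^{-1/4}e^{-c|y|^2},\qquad|J_t|\le Cd^{-3/4}e^{-c|y|^2}.
\ee

{\em Step 2: integration by parts.} Let $\zeta_\eps=\prod_a\zeta(|a(z)|/\eps)$, where $0\le\zeta\le1$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Its gradient is $O(1/\eps)$ and is supported where $\eps\le d\le2\eps$. The mirrors have real codimension two, so this set has measure $O(\eps^2)$ for the weight $e^{-c|y|^2}$. We multiply (\ref{cont}) by $\zeta_\eps pq^*$ and integrate by parts twice. Using $\nabla q^*=0$ and (\ref{wJ}),
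\[
\frac d{dt}\int\zeta_\eps\,pq^*w_t=\int\zeta_\eps\,q^*\,\nabla p\cdot J_t+O(\eps^{1/4})=-\int\zeta_\eps\,(Lp)\,q^*w_t+O(\eps^{1/4}).
\]
Let $(p,q)_t$ denote the left hand side of (\ref{main}). Integrating in $t$ and letting $\eps\to0$ gives $\frac d{dt}(p,q)_t=-(Lp,q)_t$.

To take $t\to0$, substitute $y=\sqrt t\,y'$ and note that $d(z)\ge d(x)$. By (\ref{bound}), $\phi_t\to1$ whenever $d(x)>0$. By (\ref{small}) the integrand is dominated by the integrable function $Cd(x)^{-1/4}e^{-|y'|^2+C|y'|}$. Hence $(p,q)_t\to\int_T|\delta|^2pq^*$. Solving the differential equation on a finite dimensional $L$-invariant space proves (\ref{main}) for small $k$.

{\em Step 3: continuation in the coupling.} Fix an admissible $k$, $t>0$ and $p\in\cP$. Let $w_t^{(\kappa)}$ and $L^{(\kappa)}$ refer to the couplings $\kappa k$, while $\rho$ and $\delta$ refer to $k$. Put
\[
M(\kappa)=e^{t\kappa^2|\rho|^2}\int_{T_\C}|p|^2\,w^{(\kappa)}_t,\qquad
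\widetilde M(\kappa)=e^{t\kappa^2|\rho|^2}\int_T|\delta|^{2\kappa}\,\big(e^{-tL^{(\kappa)}}p\big)\,p^* .
\]
The measures in Lemma \ref{L3} depend weakly continuously on $z$, and $|\delta|^{2\kappa}$ is an exponential in $\kappa$. By Tonelli's theorem $M$ is therefore the Laplace transform of a finite positive measure on $\R$, with values in $[0,\infty]$. The function $\widetilde M$ is real analytic on some interval $(-\eps,1)$ and continuous from the left at $1$. By Step 2 the two functions agree near $0$.

We now use Landau's theorem \cite[Ch.~II, Theorem 5b]{Wi}: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of the transform. So the interval of convergence of $M$ cannot end inside $(0,1)$, and $M=\widetilde M$ on $[0,1)$. We let $\kappa\uparrow1$, using monotone convergence on the positive half line and dominated convergence on the negative one. This gives (\ref{main}) for $p=q$, and polarization gives it in general.

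Finally take $p=1$ and any real $k$. Then $\widetilde M$ is itself the Laplace transform of a positive measure, since $e^{t\kappa^2|\rho|^2}$ is. The two transforms agree near $0$, so the measures coincide. Thus $\int w_t={\cal Z}$ also when ${\cal Z}=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first show that
\be\label{tail}
\int_{T_\C}e^{\gamma|y|^2}w_t<\infty\qquad\mbox{for all }\gamma<1/t .
\ee
For $\mu\in P$ let $E_j\in\cP$ be the elementary symmetric functions of the $|W|$ numbers $e^{i(g\mu)\cdot z}$, $g\in W$. The usual bound on the roots of a polynomial gives $e^{-\mu\cdot y}\le2\max_j|E_j|^{1/j}$. With $m=|W|!$ this yields
\[
e^{-2m\mu\cdot y}\le4^m\sum_j\big|E_j^{m/j}\big|^2 .
\]
The polynomials $E_j^{m/j}$ are bounded on $T$ uniformly in $\mu$, and are combinations of $P_\la$ with $|\la|\le m|\mu|$. By (\ref{ortho}),
\[
\int e^{2\xi\cdot y}w_t\le Ce^{t|\xi|^2+C|\xi|}\qquad\mbox{for }\xi\in mP .
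\]
The region where $y$ lies in the cell of the lattice $tmP$ around $t\xi$ therefore has mass at most $Ce^{-t|\xi|^2+C|\xi|}$. Summing over $\xi$ gives (\ref{tail}).

Now let $F\in{\cal H}_t$. At distance at least $c$ from the mirrors, (\ref{lower}) gives $w_t\ge c'e^{-|y|^2/t-C|y|}$. At distance at least $2c$, the mean value inequality then gives
\be\label{growth}
|F(z)|\le C\|F\|_{{\cal H}_t}\,e^{|y|^2/2t+C|y|}.
\ee
Only a bounded number of mirrors pass near any point. So every point is the center of a complex disc of radius at most one, in a fixed generic direction, whose boundary keeps a fixed distance from them. The maximum principle extends (\ref{growth}) to all $z$. In particular ${\cal H}_t$ is a Hilbert space.

Shifting the contour to $y=-t\mu$ bounds the Fourier coefficients of $F$ by $Ce^{-t|\mu|^2/2+C|\mu|}$. The partial sums over $|\mu|\le r$ lie in $\cP$, and they obey a bound of the form (\ref{growth}) uniformly in $r$. By (\ref{tail}) and dominated convergence, (\ref{main}) holds with $q=F$. If $F$ is orthogonal to $\cP$, all Fourier coefficients of the invariant integrable function $F|\delta|^2$ on $T$ vanish. Hence $F=0$.
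\end{proof}

\section{The matrix representation}\label{matrix}

Like the model of \cite{A}, ours has been defined through its eigenvalues. For the couplings of a symmetric space we can give a matrix representation.

Let $U/K$ be a simply connected compact symmetric space, or one of Dyson's spaces $U(N)/O(N)$ and $U(2N)/Sp(2N)$. Write $\mathfrak u=\mathfrak k\oplus i\mathfrak p$, and let $G/K=\{e^YK:Y\in\mathfrak p\}$ be the noncompact dual. We take for $T$ a maximal flat torus of $U/K$, for $R$ twice the restricted roots, and for $k$ half their multiplicities.

We use the following standard facts \cite{He,HS}. The radial part of the invariant probability measure is $|\delta|^2dx/{\cal Z}$. The spherical functions $\varphi_\la(g)=(\pi_\la(g)e_\la,e_\la)$, where $e_\la$ is a $K$-fixed unit vector, restrict to multiples of the $P_\la$. They extend holomorphically to $U_\C$, and on $G/K$ they are eigenfunctions of the Laplacian with eigenvalue $+\epsilon_\la$. Their span is an algebra that restriction identifies with $\cP$. Evaluation at $g\in U_\C$ thus defines a point $z(g)\in T_\C/W$, which is the set of eigenvalues of $g$.

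\begin{theorem}\label{T3}
Let $u\in U$ be Haar distributed. Independently, let $e^YK$ be distributed according to the kernel of $e^{t\Delta}$ on $G/K$, started at the base point. Then $z(ue^{Y/2})$ has the joint density $w_t/{\cal Z}$.
\end{theorem}

This is the radial part of Stenzel's measure \cite{St}. For example, let $X$ follow the heat kernel on real positive definite matrices with metric ${\rm tr}(X^{-1}dX)^2$, and let $u$ be Haar distributed in $U(N)$. Then the eigenvalues $e^{iz_j}$ of the complex symmetric matrix
\be
S=u\,X^{1/2}u^T
\ee
follow our circular model at $\beta=1$. Positive quaternion matrices $X$ and the dual in place of the transpose give self-dual matrices and $\beta=4$.

It is not enough to compare moments at a fixed $t$, because the variables $e^{iz_j}$ have log-normal tails. We use all $t$ together. Let $D=\prod_{\al\in R}(1-e^{i\al\cdot z})\in\cP$. Call a family $(\mu_t)$ of measures on $T_\C/W$ {\em tame} if, for each $s_0>0$ and all large integers $n,M$,
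\be\label{tame}
s^{-M}|D|^{2n}\mu_{1/s}=\int_0^\infty dr\,e^{-sr}\,\tau_r\qquad(s>s_0),
\ee
with compactly supported complex measures $\tau_r$ such that $\int|p|^2d|\tau_r|=O(e^{s_0r})$ for each $p\in\cP$.

\begin{lemma}\label{L4}
The family $w_t\,dx\,dy$ is tame. If two tame families give the same integrals to all $pq^*$, $p,q\in\cP$, for all $t$, then they agree off the mirrors.
\end{lemma}

\begin{proof}
We have $|D|\le Cd\,e^{C|y|}$. By Lemma \ref{L1}, for large $n$ the function $|D|^{2n}w_{1/s}$ is holomorphic in $s$ and bounded by $C|s|^{N/2}e^{-|y|^2\re s+C|y|}$ on $\re s\ge s_0$. For $M\ge N/2+2$, Laplace inversion gives (\ref{tame}) with the density
\[
\tau_r(z)=\frac1{2\pi i}\int_{\re s=s_0}ds\ e^{sr}s^{-M}|D(z)|^{2n}w_{1/s}(z).
\]
It has the required growth. Moving the contour to the right shows that it vanishes for $|y|^2>r$.

For two families as in the statement, uniqueness of the Laplace transform shows that their $\tau_r$ have the same integrals against all $pq^*$ for almost every $r$. These measures have compact support and $\cP$ separates the points of $T_\C/W$. By the Stone--Weierstrass theorem they are equal, and (\ref{tame}) finishes the proof.
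\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\mu_t$ be the law of $z(ue^{Y/2})$. Schur orthogonality gives Gutzmer's formula \cite{La},
\[
\int_Udu\ \varphi_\la(ue^{Y/2})\,\varphi_\mu(ue^{Y/2})^*=\delta_{\la\mu}\,\varphi_\la(e^Y)\int_Udu\,|\varphi_\la(u)|^2 .
\]
The heat kernel average of $\varphi_\la(e^Y)$ is $e^{t\epsilon_\la}$. By (\ref{ortho}), $\mu_t$ and $w_t/{\cal Z}$ have the same integrals against all $pq^*$.

To see that $\mu_t$ is tame, write
\[
s^{-M}e^{-E/s}=\int_0^\infty dr\,e^{-sr}F_r(E),\qquad F_r(E)=(r/E)^{(M-1)/2}J_{M-1}(2\sqrt{rE}),
\]
with $J_{M-1}$ the Bessel function. For $E\ge0$ we have $|F_r(E)|\le C(1+r)^M(1+E)^{-(M-1)/2}$. The Plancherel measure of $G/K$ grows polynomially, so for large $M$ the kernel of $F_r(-\Delta)$ is bounded by $C(1+r)^M$. As a function of $\sqrt E$, $F_r$ is even and entire of exponential type $2\sqrt r$. By the finite propagation speed of the wave equation \cite{CGT}, the kernel is supported in the ball of radius $2\sqrt r$. The volume of this ball is $O(e^{C\sqrt r})$, and so is each $\varphi_\la(ue^{Y/2})$ on it. Replacing the heat kernel by this kernel in the definition of $\mu_t$, and multiplying by $|D|^{2n}$, gives the required $\tau_r$.

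By Lemma \ref{L4} the two probability measures agree off the mirrors. One of them has full mass there, so they are equal.
\end{proof}

Lemma \ref{L4} also shows how the circular model compares with the Coulomb gas. At $\beta=2$ the function $\delta P_\la$ is proportional to an alternating sum of exponentials with frequencies in $W(\la+\rho)$. A Gaussian integral then gives (\ref{ortho}) with $\phi_t$ replaced by $1$. That family is tame by the same proof, so $\phi_t\equiv1$ at $\beta=2$. By Lemma \ref{L3}, $\log\phi_t$ is convex in $\beta$, and it vanishes at $\beta=0$ and $2$. Therefore, at every configuration of distinct eigenvalues,
\be
\phi_t\le1\quad(0\le\beta\le2),\qquad\quad\phi_t\ge1\quad(\beta\ge2).
\ee

\section{The weak and strong non-Hermiticity limits}\label{limits}

Theorem \ref{T1} reduces the average of any product of characteristic polynomials and their conjugates to a finite sum. We give the simplest case, for the circular model with $\beta>0$.

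The elementary symmetric function of degree $r$ in the $e^{iz_j}$ is $P_\la$ for $\la=(1^r)$, with $\epsilon_\la=r+\frac\beta2r(N-r)$. Put $\theta=2/\beta$. Its normalized squared norm on $T$ is known \cite{Haake,Mac} to be
\[
b_r=\binom Nr\frac{(\theta)_r\,(\theta)_{N-r}}{(\theta)_N},
\]
where $(\theta)_r$ is the rising factorial. With $\om=\zeta_1-\zeta_2^*$, eq.~(\ref{ortho}) gives
\be
K_N(\om)\equiv\Big\langle\prod_{j=1}^N\big(1-e^{i(z_j-\zeta_1)}\big)\big(1-e^{i(z_j-\zeta_2)}\big)^*\Big\rangle
=\sum_{r=0}^Nb_r\,e^{t[r+\frac\beta2r(N-r)]}\,e^{-ir\om}.
\ee

In the weak limit we keep $\gamma=N^2t$ and $\xi=N\om$ fixed. The $b_r$ are proportional to a beta-binomial distribution, under which $r/N$ converges to a beta distribution. Hence
\be
\lim_{N\to\infty}\frac{K_N(\xi/N)}{K_N(0)}=\frac{I(\xi)}{I(0)},\qquad
I(\xi)=\int_0^1du\,[u(1-u)]^{\frac2\beta-1}\,e^{\frac\beta2\gamma u(1-u)-iu\xi}.
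\ee

In the strong limit we keep $\gamma=Nt>0$ and $\xi=\sqrt N\om$ fixed. With $r=N/2+\sqrt Nu$ the sum has the Gaussian weight $e^{-\beta\gamma u^2/2}$. The remaining factor $b_re^{tr}$ is asymptotically constant on $|u|\le N^{1/4}$, and elsewhere it differs from that constant by at most a power of $N$. Therefore
\be
\lim_{N\to\infty}e^{i\sqrt N\xi/2}\,\frac{K_N(\xi/\sqrt N)}{K_N(0)}=e^{-\xi^2/2\beta\gamma}.
\ee
At $\beta=2$ these are, up to weight factors and a change of scale, the kernel of \cite{FKS} and the Ginibre kernel.

\section{Conclusions}\label{con}

We have shown that the trigonometric ensemble of every crystallographic root system extends into the complex plane together with its symmetric orthogonal polynomials, on the whole range of couplings where it is normalizable. The weight is the one suggested by the rule of \cite{A}, times a positive factor that sums the reflections in all mirrors. It realizes the norm of the invariant Segal--Bargmann space, and for compact symmetric spaces it is the exact joint density of a matrix model.

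We have not computed the eigenvalue correlation functions for general $\beta$. The limits in section \ref{limits} concern characteristic polynomials only. It would also be interesting to know if Gutzmer's formula has a positive analog for general couplings at each fixed $Y$, before the average over the heat kernel, and if the construction extends to the Macdonald polynomials.

\end{document}
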